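# Sketching Entropy Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by the problem of communicating the value of bundles of information, we study how well entropy can be sketched. Random variables $X_1,\dots,X_n$ define a set function $h(S)=H((X_i)_{i\in S})$, and an $\alpha$-sketch of $h$ is a description in $\mathrm{poly}(n)$ bits that determines every value to within a factor of $\alpha$. Entropy functions lie between coverage functions, which have $(1+\epsilon)$-sketches, and monotone submodular functions, whose sketches must lose a polynomial factor.

We show that sketches of entropy functions must lose an almost polynomial factor. For all fixed $\epsilon>0$ and $c\ge 1$:

1. Approximating entropy functions to within $2^{\log^{1-\epsilon}n}$ requires $2^{\log^c n}$ bits. In fact, there are that many bundles whose entropies can be prescribed exactly and independently over a range of this ratio.

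2. PMAC learning entropy functions to within this factor requires $\Omega(2^{\log^c n})$ examples.

We also show that dimensions of sums of real subspaces, and the information gain of vector-valued Gaussian measurements, have no $2^{\log^{1/2-\epsilon}n}$-sketches. All the bounds are unconditional.

## 1 Introduction

Let $X_1,\dots,X_n$ be jointly distributed random variables with finite ranges. Their *entropy function* maps $S\subseteq[n]$ to the Shannon entropy $h(S)=H((X_i)_{i\in S})$. It is normalized, monotone and submodular [9]. It is a natural valuation when the items are signals, sensors or columns of a data set, and it is a standard source of submodularity in machine learning [12]. Logarithms are in base 2 throughout.

Following Badanidiyuru et al. [4], call $g$ an *$\alpha$-approximation* of $f$ if $f(S)/\alpha\le g(S)\le f(S)$ for all $S$. A class of functions has *$\alpha$-sketches* if each member has an $\alpha$-approximation specified by $\mathrm{poly}(n)$ bits, under a decoding rule common to the class. Encoding and decoding may take unlimited time.

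Every monotone submodular function has an $\tilde O(\sqrt n)$-sketch [10, 6], and Balcan and Harvey [5] constructed matroids whose sketches must lose a factor of $\tilde\Omega(n^{1/3})$. In contrast, coverage functions have $(1+\epsilon)$-sketches [4]. On which side does entropy fall?

There is some evidence for the easy side. Coverage functions are the entropy functions in which each item reveals some of a collection of independent variables. If each item reveals one linear form of a uniformly random vector, the entropy is proportional to the rank function of a representable matroid. There are only $2^{O(n^3)}$ such matroids [14], so these functions have exact sketches. Sums of them have $(1+\epsilon)$-sketches, because sums of monotone submodular functions can be sparsified to $O(n^2/\epsilon^2)$ terms [11]. Moreover, lower bounds for submodular functions need not transfer, since entropy obeys inequalities that submodularity does not imply [17].

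The closest negative result we know comes from cryptography. Applebaum and Arkis [2], building on [3], gave $d$-party protocols for conditional disclosure of secrets, for arbitrary predicates, in which each party sends $O(1)$ bits per secret bit. Taking the possible messages and the secret as items shows that $(1+\epsilon)$-approximating entropy requires $n^{\Omega(1/\epsilon)}$ bits, for small fixed $\epsilon$. This leaves room for polynomial-size sketches at every fixed accuracy. Cormode et al. [7] proved space lower bounds for approximating the number of distinct rows in projections of a table. That task corresponds to additive rather than multiplicative error in entropy.

Our main result (Theorem 4.1) is that entropy functions have no constant-factor sketches, and not even $2^{\log^{1-\epsilon}n}$-sketches. The same holds if quasi-polynomial size is allowed. We exhibit a large family of bundles on which *every* assignment of values from a wide range is realized by some joint distribution.

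We then consider linear and Gaussian sources (Theorem 4.2). Rank functions of $n$ lines have exact sketches, but rank functions of $n$ real subspaces of unrestricted dimension have no $2^{\log^{1/2-\epsilon}n}$-sketches. Finally, we show that entropy functions cannot be PMAC learned to within an almost polynomial factor (Theorem 5.1).

Our bounds stop short of $n^{\Omega(1)}$, so the optimal ratio remains open. Our variables also have very large ranges, and we prove nothing about $n$ binary variables.

### 1.1 Hiding a Truth Table in an Entropy Function: a Brief Overview

We have a set of *keys* $a$, far larger than the set of items, and a bundle $S_a$ for each key. Given any Boolean function $F$ on the keys, we want $h(S_a)$ to be large if $F(a)=1$ and small otherwise. The difficulty is that an item is shared by many bundles. It can therefore depend on only about $\log n$ bits of the key.

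We first construct a matrix whose rank changes by a factor of $4/3$ according to $F(a)$, although each row depends on just one parity of the bits of $a$ (Section 2). The rows cannot yet serve as items, because there are at least as many parities as keys.

The main step removes this obstacle (Section 3). A parity is a sum of functions of single coordinates of the key, and different copies of the matrix may use different coordinate systems. We construct a code, called a *relay*, which passes each summand to nodes that already see the coordinate it needs. Every node sees a very short linear projection of the key, few distinct projections occur, and the resulting error has very small rank. This is possible only because the code and the projections are linear over fields of different characteristic.

Finally we amplify the gap by a tensor power (Section 4). The construction mixes two fields, so entropies do not simply multiply. We instead bound each term of an expansion once in each field and take the geometric mean.

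Two ingredients come from earlier work. Indexing coordinates by all Boolean functions, as in Section 2, is the amortization device of Applebaum et al. [3] and Potechin [16]. Lemma 3.1 is the construction of Frankl and Wilson [8], whose different behavior over two fields was exploited by Alon [1] and by Lubetzky and Stav [13]. Pairing it with subspace labels was prompted by our recollection of the linear networks in [15]; no result of that work is used.

## 2 Prescribing Ranks using Parities

**Lemma 2.1.** *Let $\mathbb L$ be a field of characteristic other than 2, let $d\ge1$, and let $\ell=4\cdot 2^{d}\cdot 2^{2^d}$. For every $F:\{0,1\}^d\to\{0,1\}$ there are a matrix $C\in\mathbb L^{\ell\times\ell}$ and a list $z_1,\dots,z_\ell\in\{0,1\}^d$, containing every vector equally often, such that*
$$M_u=C-\operatorname{diag}\big((-1)^{\langle z_i,u\rangle}\big)_{i\le \ell}$$
*has rank $\ell$ if $F(u)=1$ and rank $3\ell/4$ if $F(u)=0$.*

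*Proof.* Identify $\{0,1\}$ with $\mathbb F_2$. Let $\mathcal H$ be the $\mathbb L$-space with a basis vector $e_{G,w}$ for every function $G:\mathbb F_2^d\to\mathbb F_2$ and every $w\in\mathbb F_2^d$. Its dimension is $\ell/4$. Define involutions
$$T_u e_{G,w}=e_{G,w+u},\qquad Re_{G,w}=(-1)^{G(w)}e_{G,w},\qquad Pe_{G,w}=e_{G+F(\cdot+w),\,w}.$$
The operator $T_uRT_u$ multiplies $e_{G,w}$ by $(-1)^{G(w+u)}$, and $P$ changes $G(w+u)$ by $F(u)$. Hence
$$(PT_uRT_u)^2=(-1)^{F(u)}I.$$
Define $M_u$ on $\mathcal H^4$ by
$$M_u(v_1,v_2,v_3,v_4)=(Rv_2-T_uv_1,\;Pv_3-T_uv_2,\;Rv_4-T_uv_3,\;Pv_1-T_uv_4).$$
A vector in the kernel is determined by $v_1$, subject only to $v_1=(PT_uRT_u)^2v_1$. So the kernel is trivial if $F(u)=1$ and has dimension $\ell/4$ otherwise.

The vectors $\sum_w(-1)^{\langle z,w\rangle}e_{G,w}$, indexed by pairs $(G,z)$, form a basis of $\mathcal H$ in which $T_u$ is diagonal with entries $(-1)^{\langle z,u\rangle}$. Using this basis in all four copies of $\mathcal H$ puts $M_u$ in the required form. ∎

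## 3 Relays

Throughout, $(\mathbb F,\mathbb K)$ is either $(\mathbb F_2,\mathbb F_3)$ or $(\mathbb R,\mathbb F_2)$. The main theorem uses the first pair, and only Section 4.2 uses the second.

**Definition 3.1.** *Let $V$ be a $\mathbb K$-space of dimension $D$. A* relay *on $V$ consists of a finite set $\mathcal P$ of nodes, a subspace $Z\subseteq\mathbb F^{\mathcal P}$, and, for each node $x$, a basis $B_x$ of $V$ and a subspace $E_x\subseteq V$ called its* view. *We require that for every $x\in\mathcal P$ and $\phi\in B_x$ there is a vector*
$$\rho_{x,\phi}\in e_x+Z\qquad\text{supported on}\qquad\{y\in\mathcal P:\phi\in E_y\}.$$
*The* redundancy *of the relay is $\dim Z/|\mathcal P|$. A* key *is a linear functional $a\in V^*$. An* observation *is a pair $(E,\omega)$, where $E$ is the view of some node and $\omega\in E^*$.*

Thus there are $|\mathbb K|^D$ keys, and under key $a$ node $x$ makes the observation $(E_x,a|_{E_x})$. We want small redundancy and few observations. The number of nodes will not matter.

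**Remark.** If $\mathbb F$ were equal to $\mathbb K$, the spaces $(e_y+Z)\otimes E_y$ would span $(\mathbb F^{\mathcal P}/Z)\otimes V$. A relay of redundancy $\delta$ would then have views of average dimension at least $(1-\delta)D$. With two fields, Lemma 3.2 gives views of dimension $O(\log(D/\delta))$.

### 3.1 Relays with Few Observations

Let $q$ be a power of 2, let $m=6q$, and let $\mathcal U$ be the family of subsets of $[m]$ of size $2q-1$.

**Lemma 3.1.** *There are a $\mathbb K$-space $W$ of dimension $m+1$, hyperplanes $W_U\subset W$ and vectors $g_U\in W\setminus W_U$ for $U\in\mathcal U$, and a matrix $Q\in\mathbb F^{\mathcal U\times\mathcal U}$, such that:*

1. *$Q$ has ones on the diagonal and rank at most $2^{1-q}|\mathcal U|$.*
2. *If $U\ne U'$ and $Q_{U,U'}\neq0$, then $g_U\in W_{U'}$.*

*Proof.* Let $W$ be the space of affine functions $\mathbb K^m\to\mathbb K$, and let $W_U$ consist of those that vanish at the indicator vector $1_U$. Write $s=|U\cap U'|$.

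For the pair $(\mathbb F_2,\mathbb F_3)$, set
$$Q_{U,U'}=\binom{s}{q-1}\bmod 2,\qquad g_U(y)=\sum_{i\in U}y_i-(q-1).$$
By Lucas' theorem, $Q_{U,U'}=1$ exactly when $s\in\{q-1,2q-1\}$. If $s=q-1$ then $g_U(1_{U'})=0$. If $s=2q-1$ then $U=U'$, and $g_U(1_U)=q\neq0$ in $\mathbb F_3$.

For the pair $(\mathbb R,\mathbb F_2)$, set
$$Q_{U,U'}=\prod_{j=1}^{q-1}\frac{s-(2j-1)}{2q-2j},\qquad g_U(y)=\sum_{i\in U}y_i.$$
The diagonal entries equal 1, and $g_U(1_U)=1$. A nonzero entry off the diagonal has even $s$, and then $g_U(1_{U'})=0$.

In both cases every row of $Q$ is a polynomial of degree at most $q-1$ in the coordinates of $1_{U'}$. Since $\binom m{j-1}\le\frac12\binom mj$ for $j\le 2q$,
$$\operatorname{rank}Q\le\sum_{j\le q-1}\binom mj\le2\binom m{q-1}\le 2^{1-q}\binom m{2q-1}.\qquad∎$$

The lemma lets a node that sees $m$ dimensions reach one more. The cost is exponentially small, so the same node can do this in exponentially many directions.

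**Lemma 3.2.** *For every $b>m$ there is a relay on $\mathbb K^b$ with views of dimension $m$ and redundancy at most $b\,2^{1-q}$.*

*Proof.* For each $U\in\mathcal U$ fix a basis $w_{U,1},\dots,w_{U,m}$ of $W_U$. Adding $g_U$ gives a basis of $W$.

A node is a tuple
$$x=(\phi_1,\dots,\phi_b;\;U_{m+1},\dots,U_b),$$
where $(\phi_1,\dots,\phi_b)$ is an ordered basis of $\mathbb K^b$ and each $U_j\in\mathcal U$. Set $B_x=\{\phi_1,\dots,\phi_b\}$ and $E_x=\operatorname{span}(\phi_1,\dots,\phi_m)$.

Fix $j>m$. Associate with $x$ the injective linear map $\iota:W\to\mathbb K^b$ given by
$$\iota(w_{U_j,i})=\phi_i\quad(i\le m),\qquad\iota(g_{U_j})=\phi_j.\tag{3.1}$$
Call two nodes *$j$-equivalent* if they have the same map $\iota$, and the same $\phi_{j'}$ and $U_{j'}$ for all $j'>m$ other than $j$. Each class contains exactly one node for each value of $U_j$. Indeed, (3.1) determines $\phi_1,\dots,\phi_m,\phi_j$ from $\iota$ and $U_j$, and these vectors always form a basis of the same space $\iota(W)$.

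We can therefore identify each class with $\mathcal U$, and regard the rows of $Q$ as vectors in $\mathbb F^{\mathcal P}$ supported on that class. Let $Z$ be the span of all these vectors, over all classes and all $j>m$. Each $j$ contributes dimension at most $2^{1-q}|\mathcal P|$, which gives the bound on the redundancy.

For $j\le m$ take $\rho_{x,\phi_j}=e_x$. For $j>m$, take $e_x$ minus row $U_j$ of $Q$, placed on the $j$-class of $x$. This vector lies in $e_x+Z$ and vanishes at $x$. If it is nonzero at the node $y$ identified with $U'$, then $g_{U_j}\in W_{U'}$. Hence
$$\phi_j=\iota(g_{U_j})\in\iota(W_{U'})=E_y.\qquad∎$$

The views are now small, but there are too many of them. A tensor product increases the dimension much faster than it increases the length of a view's description.

**Proposition 3.1.** *Fix an integer $r\ge1$. For all sufficiently large $b$ there is a relay on a space of dimension $D=b^r$, with redundancy at most $1/D$ and $2^{O(b\log b)}$ observations.*

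*Proof.* Let $q$ be the least power of 2 with $2^q\ge2rb^{r+1}$, so that $m=O(\log b)$. Start with the relay of Lemma 3.2, and define a relay on $(\mathbb K^b)^{\otimes r}$ with node set $\mathcal P^r$. Node $(x_1,\dots,x_r)$ has view $E_{x_1}\otimes\dots\otimes E_{x_r}$. Its basis consists of the products $\phi_1\otimes\dots\otimes\phi_r$ with $\phi_i\in B_{x_i}$. The new subspace is
$$Z'=\sum_{i=1}^r(\mathbb F^{\mathcal P})^{\otimes(i-1)}\otimes Z\otimes(\mathbb F^{\mathcal P})^{\otimes(r-i)}.$$

The vector $\bigotimes_i\rho_{x_i,\phi_i}$ differs from $\bigotimes_ie_{x_i}$ by an element of $Z'$. Every node $(y_1,\dots,y_r)$ in its support has $\phi_i\in E_{y_i}$ for all $i$, so its view contains $\bigotimes_i\phi_i$. Thus we have a relay, of redundancy at most $rb2^{1-q}\le b^{-r}$.

There are at most $|\mathbb K|^{rbm}$ views, each of dimension $m^r$. The number of observations is therefore at most $|\mathbb K|^{rbm+m^r}=2^{O(b\log b)}$. ∎

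### 3.2 Making Additive Matrices Local

Fix a relay of redundancy $\delta\le1/2$. Choose $\mathcal I\subseteq\mathcal P$ so that $\{e_x:x\in\mathcal I\}$ is a basis of a complement of $Z$. Then $\dim Z\le2\delta|\mathcal I|$.

A family $(A_a)$ of matrices over $\mathbb F$, indexed by keys, is *$x$-additive* if
$$A_a=\sum_{\phi\in B_x}A^{\phi}(a(\phi))$$
for some matrix-valued functions $A^\phi$ on $\mathbb K$. These functions are arbitrary, and in particular can absorb a constant term. A family $(K_a)$ is *local* if every row is assigned a view $E$ and depends on $a$ only through $a|_E$.

**Lemma 3.3.** *For each $x\in\mathcal I$, let $(A^x_a)$ be an $x$-additive family of matrices with $\ell$ rows. Let $A_a$ be the block-diagonal matrix with these blocks, which has $L=\ell|\mathcal I|$ rows. There are a local family $(K_a)$ and fixed matrices $J,\Pi$ such that for every key $a$,*
$$\Pi K_a=A_a\qquad\text{and}\qquad\operatorname{rank}(K_a-JA_a)\le2\delta L.$$

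*Proof.* Write $A^x_a=\sum_{\phi\in B_x}A^{x,\phi}(a(\phi))$. Let $K_a$ have blocks indexed by $(y,x)\in\mathcal P\times\mathcal I$, with block $(y,x)$ equal to
$$\sum_{\phi\in B_x}\rho_{x,\phi}(y)\,A^{x,\phi}(a(\phi)).$$
Only terms with $\phi\in E_y$ can be nonzero. So block row $y$ depends only on $a|_{E_y}$, and the family is local.

Let $J:\mathbb F^{\mathcal I}\otimes\mathbb F^\ell\to\mathbb F^{\mathcal P}\otimes\mathbb F^\ell$ be the inclusion. Each column of $K_a-JA_a$ is a sum of vectors $(\rho_{x,\phi}-e_x)\otimes v$. It therefore lies in $Z\otimes\mathbb F^\ell$, a space of dimension at most $2\delta L$. This space is a complement of the image of $J$. Let $\Pi$ be the left inverse of $J$ that vanishes on it. ∎

## 4 Lower Bounds

Both lower bounds use the following setup. Take the relay of Proposition 3.1, let $n_0=2^{O(b\log b)}$ be its number of observations, and put $t=\lfloor\log n/\log n_0\rfloor$.

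**Items and bundles.** An item is a $t$-tuple of observations, and we add dummy items of value zero to reach exactly $n$. The bundle $S_a$ consists of the tuples in which every observation has the form $(E,a|_E)$.

Given a local family $(K_a)$ and an observation $o=(E,\omega)$, let $K[o]$ consist of the rows assigned to $E$, evaluated at any key extending $\omega$. For an item $i=(o_1,\dots,o_t)$ put $K[i]=K[o_1]\otimes\dots\otimes K[o_t]$. Then
$$\text{the matrices }K[i],\ i\in S_a,\text{ partition the rows of }K_a^{\otimes t}.\tag{4.1}$$

**Encoding a truth table.** Let $F:V^*\to\{0,1\}$ be arbitrary. For $x\in\mathcal I$, let $u_x(a)\in\{0,1\}^{B_x\times\mathbb K}$ be the indicator vector of the pairs $(\phi,a(\phi))$. Since $B_x$ is a basis, $u_x$ is injective. Apply Lemma 2.1, with $d=|\mathbb K|D$, to a function that takes the value $F(a)$ at $u_x(a)$. We obtain $\ell\times\ell$ matrices over $\mathbb L$,
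$$M^x_a=C^x-\operatorname{diag}\big((-1)^{s^x_i(a)}\big)_{i\le\ell},\qquad s^x_i(a)=\sum_{\phi\in B_x}z^x_i(\phi,a(\phi))\in\mathbb Z.\tag{4.2}$$
The rank of $M_a^x$ is $\ell$ if $F(a)=1$ and $3\ell/4$ otherwise. Neither $\ell$ nor the bundles depend on $F$.

### 4.1 An Almost Polynomial Lower Bound for Entropy Functions

**Theorem 4.1.** *Fix $0<\epsilon<1$ and $c\ge1$, and let $\alpha=2^{\log^{1-\epsilon}n}$. For all sufficiently large $n$ there are a family $\mathcal S$ of at least $2^{\log^cn}$ subsets of $[n]$ and a number $\kappa>0$ such that every function $y:\mathcal S\to[\kappa,\alpha\kappa]$ is the restriction of an entropy function.*

*Consequently, approximating entropy functions to within any factor smaller than $\alpha$ requires at least $2^{\log^cn}$ bits.*

We use $(\mathbb F,\mathbb K)=(\mathbb F_2,\mathbb F_3)$ and $\mathbb L=\mathbb F_3$, and assume $D\ge2000$. We first construct an entropy function $h_F$ for each $F$.

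Row $i$ of $M^x_a$ has two possible values, according to the parity of $s^x_i(a)$. Let $\tilde M^x$ be the $2\ell\times\ell$ matrix listing both, as rows $(i,0)$ and $(i,1)$. It does not depend on $a$.

A *selection matrix* is a 0/1 matrix with exactly one 1 in each row; it can be read over either field. Let $A^x_a$ be the selection matrix whose $i$th row has its 1 in column $(i,\,s^x_i(a)\bmod2)$.

- Over $\mathbb F_3$, we have $A^x_a\tilde M^x=M^x_a$.
- Over $\mathbb F_2$, the entries of row $i$ in columns $(i,0)$ and $(i,1)$ are $1+s^x_i(a)$ and $s^x_i(a)$, and its other entries are zero. By (4.2), the family $(A^x_a)$ is $x$-additive.

Let $A_a,\tilde M,M_a$ be the corresponding block-diagonal matrices, and let $L=\ell|\mathcal I|$. Lemma 3.3 gives a local family over $\mathbb F_2$ with
$$\Pi K_a=A_a,\qquad K_a=JA_a+\Delta_a,\qquad\operatorname{rank}\Delta_a\le L/1000.$$

Fix an injection $\operatorname{enc}:\mathbb F_3\to\mathbb F_2^2$. Applied entrywise, it turns a ternary column vector into a binary matrix with two columns. Every selection matrix $A$ satisfies
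$$A\operatorname{enc}(v)=\operatorname{enc}(Av),\tag{4.3}$$
where the left product is over $\mathbb F_2$ and the right one is over $\mathbb F_3$. Tensor products of selection matrices are again selection matrices.

Let $\xi$ be uniform in $(\mathbb F_3^L)^{\otimes t}$, and define
$$Y=\operatorname{enc}(\tilde M^{\otimes t}\xi),\qquad X_i=K[i]\,Y.$$
Let $h_F$ be the entropy function of the variables $X_i$. By (4.1), $h_F(S_a)=H(K_a^{\otimes t}Y)$.

**Claim 4.1.** *If $F(a)=1$, then $h_F(S_a)=L^t\log3$.*

*Proof.* By (4.3),
$$\Pi^{\otimes t}K_a^{\otimes t}Y=A_a^{\otimes t}Y=\operatorname{enc}(M_a^{\otimes t}\xi).$$
The matrix $M_a$ is invertible, so $K_a^{\otimes t}Y$ determines $\xi$. It is also a function of $\xi$. ∎

**Claim 4.2.** *If $F(a)=0$, then $h_F(S_a)\le2(0.9)^tL^t$.*

*Proof.* For $\Gamma\subseteq[t]$, write $[B,B']_\Gamma$ for the $t$-fold tensor product with $B$ in the positions of $\Gamma$ and $B'$ in the others. Expanding $K_a=\Delta_a+JA_a$ gives
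$$K_a^{\otimes t}Y=\sum_{\Gamma\subseteq[t]}Y_\Gamma,\qquad Y_\Gamma=[\Delta_a,JA_a]_\Gamma\,Y.$$
Let $j=|\Gamma|$. We bound $H(Y_\Gamma)$ in two ways.

Over $\mathbb F_2$, the matrix $[\Delta_a,JA_a]_\Gamma$ has rank at most $1000^{-j}L^t$. Since $Y$ has two columns,
$$H(Y_\Gamma)\le2\cdot1000^{-j}L^t.$$

On the other hand, (4.3) gives
$$Y_\Gamma=[\Delta_a,J]_\Gamma\,[I,A_a]_\Gamma\,Y=[\Delta_a,J]_\Gamma\operatorname{enc}\big([\tilde M,M_a]_\Gamma\,\xi\big).$$
Over $\mathbb F_3$, the matrix $\tilde M$ has rank at most $L$, and $M_a$ has rank $3L/4$. So $Y_\Gamma$ is a function of a vector lying in a ternary space of dimension at most $(3/4)^{t-j}L^t$. As $\log3\le2$,
$$H(Y_\Gamma)\le2\,(3/4)^{t-j}L^t.$$

The entropy of a sum is at most the sum of the entropies. Taking the geometric mean of the two bounds,
$$h_F(S_a)\le2L^t\sum_{j=0}^t\binom tj1000^{-j/2}(3/4)^{(t-j)/2}=2L^t\Big(\sqrt{1/1000}+\sqrt{3/4}\Big)^t\le2(0.9)^tL^t.\qquad∎$$

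*Proof of Theorem 4.1.* Put $\lambda=\log n$, and choose $r=\lceil2c/\epsilon\rceil$ and $b=\lceil\lambda^{\epsilon/2}\rceil$. The number of keys is $3^{b^r}\ge2^{\lambda^c}$, and
$$t=\Omega\big(\lambda^{1-\epsilon/2}/\log\lambda\big).$$
Let $h_{\rm hi}=L^t\log3$ and $h_{\rm lo}=2(0.9)^tL^t$. These numbers do not depend on $F$, and $h_{\rm hi}\ge2\alpha h_{\rm lo}$ for large $n$. Since $F$ is arbitrary, the claims show that the bundles $S_a$ are distinct. Let $\mathcal S$ be the family of these bundles.

It remains to obtain exact values. Taking several independent copies of each construction multiplies all entropies by the same integer. After scaling $h_{\rm lo}$ and $h_{\rm hi}$ accordingly, we may assume $h_{\rm lo}\ge|\mathcal S|$. Put $\kappa=2h_{\rm lo}$. Given $y$, define
$$y'_a=y(S_a)-h_{\rm lo}\in[h_{\rm lo},h_{\rm hi}].$$

The vector $y'$ is a convex combination of the vectors $(h_F(S_a))_a$. Otherwise some vector $\theta$ would satisfy $\sum_a\theta_a(h_F(S_a)-y'_a)<0$ for every $F$. But if $F(a)=1$ exactly when $\theta_a\ge0$, then every term of this sum is nonnegative.

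Draw a random truth table $\mathbf F$ according to the coefficients of this combination. Then $H(\mathbf F)\le|\mathcal S|\le h_{\rm lo}$. Let $N$ be an independent variable with finite range and entropy $h_{\rm lo}-H(\mathbf F)$. Let item $i$ reveal $\mathbf F$, $N$, and its variable in the construction for $\mathbf F$. By the chain rule, the entropy of $S_a$ is
$$h_{\rm lo}+\mathbb E\,h_{\mathbf F}(S_a)=y(S_a).$$

Finally, consider the $2^{|\mathcal S|}$ functions $y$ with values in $\{\kappa,\alpha\kappa\}$. No two of the corresponding entropy functions have a common approximation of ratio smaller than $\alpha$. Hence some description has at least $|\mathcal S|$ bits. ∎

### 4.2 A Lower Bound for Subspaces and Gaussian Measurements

The preceding proof changed fields in order to turn a parity into a sign. Over $\mathbb R$ we can use a polynomial of degree $O(\sqrt D)$ instead, at the price of a smaller gap.

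**Theorem 4.2.** *Fix $0<\epsilon<1/2$. For all sufficiently large $n$, approximating either of the following classes to within $2^{\log^{1/2-\epsilon}n}$ requires at least $2^{\log^{1+\epsilon}n}$ bits:*

1. *the functions $S\mapsto\dim\sum_{i\in S}\Lambda_i$, for subspaces $\Lambda_i$ of a finite-dimensional real space;*
2. *the functions $S\mapsto\frac12\log\det\big(I+\sum_{i\in S}\Sigma_i\big)$, for positive semidefinite matrices $\Sigma_i$ of any common order.*

The second function is the mutual information between a standard Gaussian vector $\xi$ and the measurements $\Sigma_i^{1/2}\xi$, $i\in S$, observed with independent standard Gaussian noise.

*Proof.* Use $(\mathbb F,\mathbb K)=(\mathbb R,\mathbb F_2)$ and $\mathbb L=\mathbb R$. Fix $x$ and $a$, and let $i\in[\ell]$ be uniform. Then $z^x_i$ is uniform, so $s^x_i(a)$ is a sum of $D$ independent unbiased bits. By Chebyshev's inequality, it lies within $2\sqrt D$ of $D/2$ with probability at least $15/16$.

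Let $k=\lfloor4\sqrt D\rfloor$, and let $p(s)=\sum_{j=0}^kp_js^j$ interpolate $(-1)^s$ on the integers in this range. Put $\Theta^x_a=\operatorname{diag}(s^x_i(a))_{i\le\ell}$. The matrix $C^x-p(\Theta^x_a)$ differs from $M^x_a$ in at most $\ell/16$ rows. Its kernel therefore has dimension at most $\ell/16$ if $F(a)=1$, and at least $3\ell/16$ if $F(a)=0$.

Let $A^x_a$ be the square matrix, of order $(k+1)\ell$, of the following system in $v_0,\dots,v_k\in\mathbb R^\ell$:
$$v_j-\Theta^x_av_{j-1}=0\quad(1\le j\le k),\qquad C^xv_0-\sum_{j=0}^kp_jv_j=0.$$
Its kernel has the same dimension as that of $C^x-p(\Theta^x_a)$. By (4.2), the family $(A_a^x)$ is $x$-additive.

Apply Lemma 3.3, now with $L=(k+1)\ell|\mathcal I|$, and put $\gamma=1/(16(k+1))$. For large $D$ we have $2/D\le\gamma$, and so
$$\operatorname{rank}K_a\ge(1-\gamma)L\ \text{ if }F(a)=1,\qquad\operatorname{rank}K_a\le(1-2\gamma)L\ \text{ if }F(a)=0.$$
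Let $\Lambda_i$ be the row space of $K[i]$. By (4.1), the value of $S_a$ is $(\operatorname{rank}K_a)^t$. The two cases are thus separated by thresholds that do not depend on $F$ and have ratio at least $(1+\gamma)^t$.

Put $\lambda=\log n$, $r=\lceil6/\epsilon\rceil$ and $b=\lceil\lambda^{(1+\epsilon)/r}\rceil$. Then $\lambda^{1+\epsilon}\le D=O(\lambda^{1+\epsilon})$ and $b=O(\lambda^{\epsilon/4})$. Hence
$$\gamma t=\Omega\big(\lambda^{1/2-3\epsilon/4}/\log\lambda\big),$$
and $(1+\gamma)^t>2\cdot2^{\lambda^{1/2-\epsilon}}$ for large $n$. An approximation of the stated quality therefore determines all $2^D$ bits of $F$.

For the second class, let $\Sigma_i$ be $\tau$ times the orthogonal projection onto $\Lambda_i$. As $\tau\to\infty$,
$$\frac{\log\det(I+\sum_{i\in S}\Sigma_i)}{\log\tau}\longrightarrow\dim\sum_{i\in S}\Lambda_i.$$
There are finitely many pairs $(F,S)$, so one sufficiently large $\tau$ preserves all the separations to within a factor of 2. ∎

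## 5 A Lower Bound for Learning

In the PMAC model [5], a learner receives independent examples $(S,h(S))$, with $S$ drawn from a distribution $\mu$. It *learns to within $\beta$* with parameters $(\eta,\zeta)$ if, with probability at least $1-\zeta$, its hypothesis $g$ satisfies
$$\Pr_{S\sim\mu}[\,g(S)\le h(S)\le\beta g(S)\,]\ge1-\eta.$$
Sketches give learning algorithms [4, Lemma 5.1]. A lower bound for learning needs more care, because one real-valued label could reveal the entire function. The exact values in Theorem 4.1 prevent this.

**Theorem 5.1.** *Fix $0<\epsilon<1$ and $c\ge1$, and let $n$ be sufficiently large. There is a distribution $\mu$ under which learning entropy functions to within any $\beta<2^{\log^{1-\epsilon}n}$, with parameters $(1/5,1/5)$, requires more than $2^{\log^cn}/10$ examples. This holds even if the learner knows $\mu$ and has unlimited running time.*

*Proof.* Take $\mathcal S,\kappa,\alpha$ from Theorem 4.1, and let $\mu$ be uniform on $\mathcal S$. Choose the values $y(S)$ independently and uniformly from $\{\kappa,\alpha\kappa\}$, and let the target be an entropy function extending $y$.

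With at most $|\mathcal S|/10$ examples, a fresh bundle is unseen with probability at least $9/10$. Its value is then independent of the learner's input. Since $\beta<\alpha$, any prediction is acceptable for at most one of the two possible values. The expected error is therefore at least $9/20$. A learner with the stated parameters has expected error at most $2/5$ for every target, a contradiction. ∎

## References

[1] N. Alon. The Shannon capacity of a union. *Combinatorica*, 18, 1998.

[2] B. Applebaum and B. Arkis. On the power of amortization in secret sharing: $d$-uniform secret sharing and CDS with constant information rate. In *TCC*, 2018.

[3] B. Applebaum, B. Arkis, P. Raykov, and P. N. Vasudevan. Conditional disclosure of secrets: Amplification, closure, amortization, lower-bounds, and separations. In *CRYPTO*, 2017.

[4] A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan, and T. Roughgarden. Sketching valuation functions. In *SODA*, pages 1025–1035, 2012.

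[5] M.-F. Balcan and N. J. A. Harvey. Submodular functions: Learnability, structure, and optimization. *SIAM J. Comput.*, 47(3):703–754, 2018.

[6] K. Cohavi and S. Dobzinski. Faster and simpler sketches of valuation functions. arXiv:1407.7269.

[7] G. Cormode, C. Dickens, and D. P. Woodruff. Subspace exploration: Bounds on projected frequency estimation. In *PODS*, 2021.

[8] P. Frankl and R. M. Wilson. Intersection theorems with geometric consequences. *Combinatorica*, 1, 1981.

[9] S. Fujishige. Polymatroidal dependence structure of a set of random variables. *Information and Control*, 39, 1978.

[10] M. X. Goemans, N. J. A. Harvey, S. Iwata, and V. S. Mirrokni. Approximating submodular functions everywhere. In *SODA*, pages 535–544, 2009.

[11] Y. Kenneth and R. Krauthgamer. Cut sparsification and succinct representation of submodular hypergraphs. arXiv:2307.09110.

[12] A. Krause, A. Singh, and C. Guestrin. Near-optimal sensor placements in Gaussian processes: Theory, efficient algorithms and empirical studies. *JMLR*, 9, 2008.

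[13] E. Lubetzky and U. Stav. Nonlinear index coding outperforming the linear optimum. *IEEE Trans. Inform. Theory*, 55, 2009.

[14] P. Nelson. Almost all matroids are nonrepresentable. *Bull. London Math. Soc.*, 50, 2018.

[15] OpenAI. Integer multiplication below $n\log n$. Preprint, 2026. Cited from memory, for inspiration only.

[16] A. Potechin. A note on amortized branching program complexity. In *CCC*, 2017.

[17] Z. Zhang and R. W. Yeung. On characterization of entropy function via information inequalities. *IEEE Trans. Inform. Theory*, 44, 1998.
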